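# A Classification of Convergent Gradient Filters with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum, Adam and the recent SGDF optimizer all pass stochastic gradients through a filter. Whether such a filter converges has been decided one method at a time. We treat all continuous, time-invariant filters with exponentially fading memory, on smooth finite sums with bounded gradients, and call a filter convergent if it obeys the usual stationarity bound of SGD. Under independent sampling, a filter is convergent if and only if it is SGD with a positive preconditioner built from earlier gradients, plus a term of mean zero. Under every fixed data order, it is convergent if and only if it is SGD with a constant positive matrix and an error-feedback buffer. Random reshuffling lies strictly in between: the mean preconditioner must be divergence-free at centered gradient distributions. Conversely, every positive finite-window preconditioner with this property can be corrected, by a term of mean zero, to converge under reshuffling on all large enough datasets. Finally, no convergent filter accumulates less noise than SGD with the same mean preconditioner, and only the error-feedback filters always match it.

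## 1. Introduction

An optimizer turns a stream of noisy gradients into a stream of parameter updates. Most optimizers in use do so with a few moving averages and a nonlinear rule for combining them. In the language of signal processing, they are nonlinear filters with fading memory.

Yao et al. [1] make this view a design principle. They argue that fixed momentum imposes a rigid balance between bias and variance, and they propose SGDF, whose gain responds to the current gradient. Their proposal raises a general question: how freely may a filter respond to its input and still converge?

Some restriction is needed. Adam [2] can fail on convex problems [3], and so can sign updates [4] and clipping [5]. Two repairs are well known. One computes the preconditioner from earlier gradients only [6, 7, 8]. The other stores the unapplied part of each gradient and releases it later [4, 9, 10]. These results give sufficient conditions and individual counterexamples. They leave open whether some other nonlinear design would work.

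We show that these two repairs account for all convergent filters in a broad class. The class consists of deterministic, continuous, time-invariant functions of the gradient history with exponentially fading memory. Gradients are bounded, and convergence means the SGD-type bound of Definition 2.2. Our contributions are:

- **Independent sampling.** The convergent filters are exactly the positive delayed preconditioners, up to a term that has mean zero for every input distribution (Theorem 3.1).
- **Random reshuffling.** A divergence condition is also necessary. For finite windows and large enough datasets, it is sufficient after an explicit mean-zero correction. Delayed RMSProp violates it (Theorem 3.2 and Corollary 4.2).
- **Fixed order.** The convergent filters are exactly the error-feedback forms of SGD with a constant positive matrix (Theorem 3.3).
- **Noise.** Under independent sampling, a convergent filter accumulates at least as much noise as SGD with the same mean preconditioner. Equality for all noise distributions holds only for the error-feedback filters (Theorem 3.4).

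## 2. The Gradient Filtering Dilemma

### 2.1 Filters and Convergence

We scale gradients to lie in the closed unit ball $\mathbb B\subset\mathbb R^d$. A history is a sequence $x=(x_0,x_1,\dots)\in\mathbb B^{\mathbb N}$, newest entry first. Its shift is $\tau x=(x_1,x_2,\dots)$.

**Definition 2.1.** A *filter* is a scalar-, vector- or matrix-valued map $\Phi$ on $\mathbb B^{\mathbb N}$ that is continuous in the product topology and, for some $C$ and $\rho\in(0,1)$, satisfies
$$\|\Phi(x)-\Phi(x')\|\le C\rho^k\quad\text{whenever }x_j=x'_j\text{ for all }j<k .$$
It has a *finite window* if it depends on finitely many entries. An $\mathbb R^d$-valued filter defines the optimizer
$$g_t=\nabla f_{i_t}(\theta_t),\qquad u_t=\Phi(g_t,\dots,g_1,0,0,\dots),\qquad \theta_{t+1}=\theta_t-\alpha u_t .$$

Exponential moving averages of filters are filters, and so are Hölder continuous functions of filters. The class therefore contains momentum, RMSProp, Adam and SGDF, with fixed coefficients and stabilizer $\varepsilon>0$. We omit their start-up corrections, which change $u_t$ by a summable sequence and affect none of the arguments.

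A *problem* consists of functions $f_1,\dots,f_n$ with Lipschitz gradients taking values in $\mathbb B$, whose average $f$ is bounded below. We consider three sampling schemes:

- **IID:** the indices $i_t$ are independent and uniform.
- **RR:** each epoch of $n$ steps uses a fresh uniform permutation.
- **FO:** each epoch uses the order $1,\dots,n$. The numbering is arbitrary, so this covers every fixed order.

**Definition 2.2.** A filter is *convergent* under a scheme if there are $c>0$ and $n_0$ with the following property. For every problem with $n\ge n_0$ there is a function $r$, with $r(\alpha)\to0$ as $\alpha\to0$, such that
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{f(\theta_1)-\inf f+r(\alpha)}{c\,\alpha T}+r(\alpha) \tag{1}$$
for all $\theta_1$, all $T\ge1$ and all $\alpha\in(0,1]$.

A filter *stalls* if, for arbitrarily large $n$, there are a problem with convex $f$ and a starting point with the following property. For every non-increasing sequence of step sizes in $(0,1]$, with probability at least $1/2$, the gradient $\nabla f(\theta_t)$ is the same nonzero vector for all $t$.

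A filter that stalls is not convergent.

### 2.2 Drift

Extend the index sequence to negative times by adding independent epochs. For a list $y=(y_1,\dots,y_n)\in\mathbb B^n$ with mean $m(y)$, the *drift* under a scheme $S$ is
$$h_S(y)=\frac1n\sum_{t=1}^n\mathbb E\,\Phi(y_{i_t},y_{i_{t-1}},\dots).$$
A list or a distribution is *centered* if its mean is zero. The next lemma is a form of the averaging principle of stochastic approximation [15]. Appendix A gives the proof.

**Lemma 2.3.** A filter is convergent under $S$ if and only if, for some $c>0$ and $n_0$,
$$\langle h_S(y),m(y)\rangle\ge c\|m(y)\|^2\quad\text{for all lists of length }n\ge n_0. \tag{2}$$
In that case $h_S$ vanishes on centered lists of length at least $n_0$. If instead $h_S$ is nonzero on arbitrarily long centered lists, the filter stalls.

For a convergent filter that is Lipschitz in the supremum norm, one may take $r(\alpha)=O(\alpha\log(2/\alpha))$. Then $\alpha=T^{-1/2}$ gives the rate $O(\log T/\sqrt T)$.

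A nonlinear gain is meant to treat different gradients differently. Yet its updates must cancel on average whenever the gradients do, for every dataset. Which filters can do both?

## 3. Classification

### 3.1 General Introduction

Let $\mathcal P$ be the space of probability measures on $\mathbb B$, which is compact in the weak topology. Write $m=m(P)$ for the mean of $P$. The *mean* of a filter is the continuous function
$$\bar\Phi(P)=\mathbb E\,\Phi(X),\qquad X=(X_0,X_1,\dots)\text{ i.i.d. with law }P .$$
A filter is *null* if its mean vanishes on all of $\mathcal P$.

A *preconditioner* is a $d\times d$ matrix-valued filter $A$. A matrix, or a matrix-valued function, is *positive* if $\langle v,Av\rangle\ge c\|v\|^2$ holds everywhere for some $c>0$. Symmetry is not required. The *divergence* of $A$ is
$$\operatorname{div}A(P)=\sum_{j\ge0}\mathbb E\big[A(X)(X_j-m)\big]. \tag{3}$$
It measures the total correlation between the preconditioner and the gradients from which it is built.

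To explain the name, tilt $P$ to $P_\lambda\propto e^{\langle\lambda,\cdot\rangle}P$, and let $\partial_i$ denote the derivative in $\lambda_i$ at $\lambda=0$. Then $\operatorname{div}A=\sum_i\partial_i\bar A\,e_i$. In particular, the divergence depends only on $\bar A$.

**Table 1.** Convergent filters under the three schemes.

| Sampling | Form of the update | Mean preconditioner at centered $P$ |
|---|---|---|
| IID | delayed preconditioner plus null term | positive |
| RR | delayed preconditioner plus a suitable null term | positive and divergence-free |
| FO | constant matrix plus error feedback | positive and constant |

### 3.2 Independent Sampling

**Theorem 3.1.** A filter $\Phi$ is convergent under IID if and only if
$$\Phi(x)=A(\tau x)\,x_0+N(x), \tag{4}$$
where $A$ is a positive preconditioner and $N$ is null. If $\Phi$ has a finite window, $A$ can be chosen to have one. If $\Phi$ has no representation (4), even without positivity, it stalls under all three schemes.

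The filter may depend on the current gradient in any continuous way. If it converges, its drift is nevertheless that of a method which is linear in the current gradient, with a coefficient that is positive on every history. The proof is in Appendix B.

### 3.3 Random Reshuffling

Without replacement, the current gradient is correlated with earlier gradients of the same epoch. A delay of one step no longer decorrelates it from the preconditioner.

**Theorem 3.2.**

(a) If $\Phi$ is convergent under RR, then it is convergent under IID, and the preconditioner in (4) satisfies
$$\operatorname{div}A(P)=0\quad\text{for every centered }P. \tag{5}$$
Any filter of the form (4) that violates (5) stalls under RR.

(b) Let $A$ be a positive finite-window preconditioner satisfying (5). Then there is a finite-window null filter $N$ for which (4) is convergent under RR.

(c) Every continuous positive function $B:\mathcal P\to\mathbb R^{d\times d}$ is a uniform limit of means $\bar A$ of preconditioners as in (b).

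Together with Theorem 3.1, parts (a) and (b) identify exactly the means of the finite-window filters that converge under RR. Condition (5) comes from the $1/n$ term of the drift. Part (b) shows that there is no further obstruction: one correction, independent of $n$, removes all remaining terms exactly. The proof is in Appendix C.

### 3.4 Fixed Order

**Theorem 3.3.** A filter $\Phi$ is convergent under FO if and only if
$$\Phi(x)=Bx_0+V(\tau x)-V(x) \tag{6}$$
for a constant positive matrix $B$ and a filter $V$. Such a filter is convergent under all three schemes. If $\Phi$ has no representation (6) for any matrix $B$, it stalls under FO.

Set $b_t=V(g_t,g_{t-1},\dots)$. Then (6) says that $b_t=b_{t-1}+Bg_t-u_t$, so $b_t$ is a bounded error-feedback buffer. The shifted iterate $\tilde\theta_t=\theta_t-\alpha b_{t-1}$ satisfies
$$\tilde\theta_{t+1}=\tilde\theta_t-\alpha Bg_t$$
exactly. A filter that works for every data order may choose when to apply a gradient, but it cannot adapt the total amount applied. The proof is in Appendix D.

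### 3.5 Accumulated Noise

Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. with a centered law $P$ of covariance $\Sigma$. The noise that accumulates in the parameters is measured by
$$\Omega(P)=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{t=1}^T\Phi(Z_t,Z_{t-1},\dots)\Big).$$

**Theorem 3.4.** Let $\Phi$ be convergent under IID, with $A$ as in (4). For every centered $P$, the limit exists and
$$\Omega(P)\succeq\bar A(P)\,\Sigma\,\bar A(P)^\top .$$
Equality holds for every centered $P$ if and only if $\Phi$ has the form (6).

The right side is the accumulated noise of SGD with the fixed matrix $\bar A(P)$. A filter can lower the variance of a single update, but it cannot go below this quantity. If $\bar A(P)$ varies over centered distributions, the filter adds noise for at least one of them. The proof is in Appendix E.

## 4. Applications

The proofs for this section are in Appendix F.

### 4.1 An Impulse Test

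Suppose $\Phi(0)=0$. The total response to an isolated gradient $z$ is
$$R(z)=\sum_{k\ge0}\Phi(\underbrace{0,\dots,0}_{k},z,0,0,\dots).$$

**Corollary 4.1.** If $R$ is not linear on $\mathbb B$, then $\Phi$ stalls under all three schemes. This applies to Adam for all $\beta_1,\beta_2\in[0,1)$ and $\varepsilon>0$. It also applies to SGDF for all $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and $\varepsilon,\gamma>0$.

The failure of Adam is well known [3]. The non-convex theorem of [1] assumes bounded iterates, which our examples do not have. Its proof, however, treats the gain as independent of the current noise, and the corollary shows that this dependence produces a nonzero drift.

### 4.2 Delayed Preconditioning

Delayed RMSProp, the mechanism behind [6, 8], applies (4) in each coordinate with $N=0$ and
$$A(x)=\Big(\varepsilon+(1-\beta)\sum_{j\ge0}\beta^jx_j^2\Big)^{-1/2}.$$

**Corollary 4.2.** For all $\beta\in[0,1)$ and $\varepsilon>0$, delayed RMSProp is convergent under IID and stalls under RR and FO. The three classes of convergent filters are strictly nested: $\mathrm{FO}\subsetneq\mathrm{RR}\subsetneq\mathrm{IID}$.

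### 4.3 Keeping an Adaptive Gain

SGDF outputs $\hat m_t+\delta_t$, where $\hat m_t$ is an exponential moving average of the gradients and $\delta_t=K_t^\gamma(g_t-\hat m_t)$ is the correction due to its gain $K_t$.

**Corollary 4.3.** Fix $\beta_3\in(0,1)$ and let $\hat\delta_t=\beta_3\hat\delta_{t-1}+(1-\beta_3)\delta_t$. The update $u_t=\hat m_t+\delta_t-\hat\delta_t$ has the form (6) with $B=I$. It is convergent under all three schemes and attains equality in Theorem 3.4.

## 5. Related Works

Reddi et al. [3] gave periodic and stochastic counterexamples for Adam and proposed long-term memory as a remedy. Dereich and Jentzen [12] identified the vector field whose zeros Adam approaches, which is the IID drift of that filter. Zhang et al. [13] proved convergence to a neighborhood under reshuffling when $\beta_2$ is large. Delayed preconditioning was developed in [6, 7, 8] and error feedback in [4, 9, 10]. Shifted iterates are also used to analyze linearly correlated noise [11]. The sufficiency parts of Theorems 3.1 and 3.3 follow these ideas. To our knowledge, the converses for general filters, the divergence condition and the exact correction for reshuffling are new.

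Our tools have classical sources. Fading memory is a standard notion in nonlinear systems theory [16]. Unbiased estimation of polynomial functionals is due to Halmos [17] and Hoeffding [18]. The positivity argument adapts ideas of Finsler [19] and Pólya [20], and the removal of epoch boundaries is a Richardson extrapolation. The algebraic part of Theorem 3.3 is an analogue of Livšic's theorem [21] and its abelian version [22], although our proof is direct. Theorem 3.4 uses Gordin's martingale decomposition [23]. Its inequality is in line with the known asymptotic optimality of averaged SGD [24, 25], and its main content is the equality case.

## 6. Discussion and Future Work

The class studied here excludes discontinuous rules such as the exact sign map, rules that use the parameters or the sample indices, and coefficients that tend to one as the step size decreases. It also excludes methods that never forget, such as AdaGrad, AMSGrad [3] and OptEMA [14]. Theorem 3.3 shows that a method must leave the class if it is to adapt its mean preconditioner at centered distributions and converge for every data order.

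Stalling is a worst-case property, and the drift responsible for it can be small. For an IID-convergent filter under reshuffling, that drift is $O(1/n)$. Our results do not dispute the practical value of Adam or SGDF.

Two questions remain open. We prove Theorem 3.2(b) only for finite windows and do not know whether it extends to infinite memory. We also have no useful bound on the window lengths in Theorems 3.1 and 3.2(c).

## 7. Conclusion

For continuous time-invariant filters with exponentially fading memory, the sampling scheme determines how much adaptivity is compatible with the SGD guarantee. Independent sampling allows any positive delayed preconditioner. Reshuffling requires its mean to be divergence-free at centered distributions. A fixed order allows only a constant matrix with error feedback.

# Appendix

Constants $C$ may change from line to line. For a signed measure, $\|\mu\|$ is its total variation norm, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$.

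Taking differences of successive truncations $\Phi(x_0,\dots,x_{k-1},0,\dots)$ gives
$$\Phi=\sum_{k\ge1}\Phi_k,\qquad\|\Phi_k\|_\infty\le C\rho^k, \tag{7}$$
where $\Phi_k$ is continuous and depends on the first $k$ entries. Conversely, a series of continuous functions is a filter if its $k$-th term depends on the first $O(k)$ entries and is exponentially small.

Since $\bar\Phi(P)=\sum_k\langle\Phi_k,P^{\otimes k}\rangle$, means can be differentiated term by term. With $P_{s,z}=(1-s)P+s\delta_z$, this gives
$$\frac{d}{ds}\bar\Phi(P_{s,z})\Big|_{s=0}=\sum_{j\ge0}\big(\mathbb E[\Phi(X)\mid X_j=z]-\bar\Phi(P)\big). \tag{8}$$
Conditioning here means substituting $z$ for $X_j$. The $j$-th terms of (3) and (8) are $O(\rho^j)$, uniformly in $P$. If $\bar\Phi=\bar A\,m$ and $P$ is centered, then $m(P_{s,z})=sz$, so
$$\frac{d}{ds}\bar\Phi(P_{s,z})\Big|_{s=0}=\bar A(P)z . \tag{9}$$

Write $P_y$ for the empirical measure of a list $y$. Such measures are dense in $\mathcal P$. Those of centered lists are dense among centered measures, as one sees by replacing $y_i$ with $(y_i-m(y))/(1+\|m(y)\|)$. Repeating a list changes neither $P_y$ nor $h_{\rm FO}(y)$, and $h_{\rm IID}(y)=\bar\Phi(P_y)$.

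## A. The Drift Criterion (Lemma 2.3 in main paper)

**Sufficiency.** Assume (2) and fix a problem with $n\ge n_0$. Constants in this part may depend on the problem. Let $y(\theta)=(\nabla f_i(\theta))_{i\le n}$. Let $\omega$ be the modulus of continuity of $\Phi$ in the supremum norm. By compactness, $\Phi$ is bounded and $\omega(0+)=0$. In particular, $\|\theta_t-\theta_s\|\le C\alpha|t-s|$.

Let $k$ be the least positive multiple of $n$ with $\rho^k\le\alpha$. Consider an epoch $J=\{s,\dots,s+n-1\}$ with $s>k$, and put $\theta'=\theta_{s-k}$. Epochs are independent under all three schemes, so $\theta'$ is independent of $i_{s-k},\dots,i_{s+n-1}$. Throughout these times, $\|g_t-y_{i_t}(\theta')\|\le C\alpha k$. Truncating $\Phi$ to its first $k$ entries therefore gives
$$\Big\|\mathbb E\Big[\sum_{t\in J}u_t\,\Big|\,\theta'\Big]-n\,h_S(y(\theta'))\Big\|\le C\eta,\qquad \eta=\alpha k+\omega(C\alpha k).$$
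Also, $\|\nabla f(\theta_t)-\nabla f(\theta')\|\le C\alpha k$ for $t\in J$. By (2),
$$\sum_{t\in J}\mathbb E\langle\nabla f(\theta_t),u_t\rangle\ge c\sum_{t\in J}\mathbb E\|\nabla f(\theta_t)\|^2-C\eta .$$

Smoothness gives $f(\theta_{t+1})\le f(\theta_t)-\alpha\langle\nabla f(\theta_t),u_t\rangle+C\alpha^2$. We sum over $t\le T$, bounding the first $k$ terms and the last incomplete epoch directly:
$$c\alpha\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le f(\theta_1)-\inf f+C\alpha k+C\alpha T\eta .$$
This is (1) with $r=C\eta$. Since $k=O(\log(2/\alpha))$, we have $r(\alpha)\to0$. The Lipschitz case follows from $\omega(\delta)=O(\delta)$.

**Necessity.** Let $y$ be a list with mean $m\ne0$, and put $v=m/\|m\|$. Define $\ell(s)=s$ for $s\ge0$, $\ell(s)=s+s^2/2$ on $[-1,0]$, and $\ell(s)=-1/2$ for $s\le-1$. Set
$$f_i(\theta)=\big\langle y_i,\ \theta+(\ell(\langle v,\theta\rangle)-\langle v,\theta\rangle)v\big\rangle .$$
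The gradient $\nabla f_i=(I-(1-\ell')vv^\top)y_i$ is Lipschitz and lies in $\mathbb B$. The average $f=\|m\|\,\ell(\langle v,\theta\rangle)$ is convex and bounded below. On the half-space $H=\{\langle v,\theta\rangle\ge0\}$ we have $\nabla f_i=y_i$.

Let $Q_0=0$ and $Q_t=\sum_{s\le t}\langle v,\Phi(y_{i_s},\dots,y_{i_1},0,\dots)\rangle$. The zero initialization changes this sum by a bounded amount. The ergodic theorem, applied to the i.i.d. epochs, therefore gives
$$Q_t/t\to\lambda:=\langle v,h_S(y)\rangle\quad\text{almost surely.}$$
Starting from $\theta_1=bv$ with $b\ge0$, we have $\langle v,\theta_{t+1}\rangle=b-\alpha Q_t$ until the iterates leave $H$.

Take $b=\alpha T(\lambda_++\epsilon)$, where $\lambda_+=\max(\lambda,0)$ and $\epsilon>0$. The probability that $\theta_1,\dots,\theta_T\in H$ tends to one as $T\to\infty$. If (1) holds, then
$$\|m\|^2\le\|m\|(\lambda_++\epsilon)/c+r(\alpha).$$
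Letting $\epsilon,\alpha\to0$ gives $\lambda\ge c\|m\|$, which is (2).

**Centered lists.** Suppose $m(y)=0$ and $h=h_S(y)\ne0$. Put $y_i'=(1-s)y_i-sh/\|h\|$. By continuity, $\langle h_S(y'),m(y')\rangle<0$ for small $s>0$. Hence (2) fails at this length.

For the problem built from $y'$ we have $\lambda<0$, so $\sup_tQ_t$ is almost surely finite. Choose $b$ with $\Pr(\sup_tQ_t\le b)\ge1/2$. For non-increasing step sizes in $(0,1]$, summation by parts gives
$$\sum_{s\le t}\alpha_s(Q_s-Q_{s-1})\le\sup_sQ_s .$$
With probability at least $1/2$, the iterates thus remain in $H$, where $\nabla f=m(y')\neq0$. This proves the stalling claim. ∎

## B. Independent Sampling (Theorem 3.1 in main paper)

**Lemma B.1 (Division).** Let $\Phi$ be an $\mathbb R^d$-valued filter with $\bar\Phi(P)=0$ for every centered $P$. Then $\bar\Phi=\bar A\,m$ for some preconditioner $A$. If $\Phi$ has a finite window, so does $A$.

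*Proof.* **Step 1: signed measures.** For a finitely supported signed measure with $\|\mu\|<1/\rho$, define
$$G(\mu)=\sum_k\langle\Phi_k,\mu^{\otimes k}\rangle .$$
We claim that $G(\mu)=0$ whenever $\mu$ has mass one and mean zero.

Fix a finite set $F$ containing the support of $\mu$ and the points $\pm e_i$. By (7), the series converges locally uniformly on the complex $\ell_1$-ball of radius $1/\rho$ in $\mathbb C^F$, so $G$ is analytic there. The real points of this ball with mass one and mean zero form a convex, relatively open subset of an affine space.

This subset contains a strictly positive probability vector: put a small uniform mass on $F$, and cancel its mean using the points $\pm e_i$. Near that vector, $G$ vanishes by hypothesis. The identity theorem proves the claim.

**Step 2: centering with little negative mass.** Choose $\eta>0$ with $\rho(1+2\eta)<1$. Let
$$D(z)=\sum_iz_i(\delta_{e_i}-\delta_0),\qquad q(z)=(1-\|z\|^2)^M,$$
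and define
$$P^\circ=q(m)\big(P-D(m)\big)+(1-q(m))\,\delta_0 .$$
This signed measure has mass one and mean zero. Since
$$\sup_{z\in\mathbb B}\|z\|\,q(z)\le(2M)^{-1/2}, \tag{10}$$
we have $\|P^\circ\|\le1+2\sqrt d\,(2M)^{-1/2}$. Fix an integer $M$ for which this is at most $1+\eta$. By Step 1, $G(P^\circ)=0$ for every finitely supported $P$.

Write $1-q(z)=\|z\|^2p(z)$, where $p$ is a polynomial. Then
$$P-P^\circ=\sum_im_iW_i(P),\qquad W_i(P)=m_i\,p(m)(P-\delta_0)+q(m)(\delta_{e_i}-\delta_0).$$

**Step 3: unbiased kernels.** Expand $P^\circ$ into monomials. Replace each factor $m_i$ by the $i$-th coordinate of a separate sample, and replace $P$ by the Dirac mass at one more sample. This gives a measure-valued function of a fixed number of samples, with expectation $P^\circ$ and bounded norm. It is a finite sum of Dirac masses, located at samples or at fixed points, with polynomial coefficients.

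For a block $\mathbf z\in\mathbb B^b$, let $\nu(\mathbf z)$ be the average of this function over all choices of distinct positions in the block. Its expectation is still $P^\circ$. Allowing repeated positions would give exactly $(P_{\mathbf z})^\circ$, and a fraction $O(1/b)$ of all choices contains a repetition. We can therefore fix $b$ so that
$$\|\nu(\mathbf z)\|\le1+2\eta\quad\text{for every }\mathbf z .$$
In the same way, taking $b$ large enough, we obtain bounded kernels $w_i(\mathbf z)$ with expectations $W_i(P)$. The kernel $P_{\mathbf z}$ has expectation $P$.

**Step 4: the preconditioner.** Cut the history $x$ into consecutive blocks $\mathbf z^1,\mathbf z^2,\dots$ of length $b$. Define
$$A(x)e_i=\sum_{k\ge1}\sum_{j=1}^k\Big\langle\Phi_k,\ P_{\mathbf z^1}\otimes\cdots\otimes P_{\mathbf z^{j-1}}\otimes w_i(\mathbf z^j)\otimes\nu(\mathbf z^{j+1})\otimes\cdots\otimes\nu(\mathbf z^k)\Big\rangle .$$
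The $k$-th term is continuous, depends on $bk$ entries, and is bounded by $Ck(\rho(1+2\eta))^k$. So $A$ is a filter, with a finite window if $\Phi$ has one.

For finitely supported $P$, independence of the blocks and telescoping give
$$\bar A(P)m=\sum_k\sum_{j=1}^k\big\langle\Phi_k,\ P^{\otimes(j-1)}\otimes(P-P^\circ)\otimes(P^\circ)^{\otimes(k-j)}\big\rangle=G(P)-G(P^\circ)=\bar\Phi(P).$$
Continuity extends this identity to all of $\mathcal P$. ∎

**Lemma B.2 (Symmetrization).** If $\bar A$ is positive on $\mathcal P$, some positive preconditioner has the same mean. It has a finite window if $A$ does.

*Proof.* Let $A^{(b)}$ be the average of $A$ over all permutations of the first $b$ entries. This is a filter with mean $\bar A$. Truncating $A$ to $k\le b$ entries costs $O(\rho^k)$. Drawing $k$ of the $b$ positions with replacement instead of without costs $O(k^2/b)$. Hence
$$\|A^{(b)}(x)-\bar A(P_{(x_0,\dots,x_{b-1})})\|\le C(\rho^k+k^2/b)$$
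for all $x$. Take $k$ large, and then $b$ large. ∎

**Proof of Theorem 3.1.** If (4) holds with $A$ positive, then $h_{\rm IID}(y)=\bar A(P_y)m(y)$ satisfies (2).

Conversely, let $\Phi$ be convergent. By Lemma 2.3 and density, $\langle\bar\Phi(P),m\rangle\ge c\|m\|^2$ on $\mathcal P$, and $\bar\Phi$ vanishes at centered measures. Lemma B.1 gives $\bar\Phi=\bar A_0m$. It remains to make the preconditioner positive.

For a unit vector $v$, put $w(P,v)=\|m\|^2-\langle m,v\rangle^2\ge0$. We claim that
$$w(P,v)=0\quad\Longrightarrow\quad\langle v,\bar A_0(P)v\rangle\ge c .$$
If $m\ne0$, then $v$ is parallel to $m$, and this is the inequality above. If $m=0$, apply that case to $P_{s,v}$ and let $s\to0$.

Thus $w$ is bounded away from zero on the compact set where $\langle v,\bar A_0(P)v\rangle\le c/2$. For large $\Lambda$, we get $\langle v,\bar A_0v\rangle+\Lambda w\ge c/2$ everywhere. The preconditioner
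$$A_1(x)=A_0(x)+\Lambda\big(\langle x_0,x_1\rangle I-x_0x_1^\top\big)$$
has mean $\bar A_0+\Lambda(\|m\|^2I-mm^\top)$. This mean is positive, and $\bar A_1m=\bar A_0m$. Lemma B.2 gives a positive $A$ with $\bar Am=\bar\Phi$. Then $N(x)=\Phi(x)-A(\tau x)x_0$ is null. Every step preserves finite windows.

Finally, suppose that $\Phi$ has no representation (4). By Lemma B.1 and density, $\bar\Phi(P_y)\ne0$ for some centered list $y$. Lemma 2.3, applied to repetitions of $y$, shows that $\Phi$ stalls under IID. By Lemma C.1 below, the RR drift of these repetitions tends to $\bar\Phi(P_y)$, so $\Phi$ stalls under RR. Since (6) is a special case of (4), it also stalls under FO by Theorem 3.3. Neither Lemma C.1 nor Theorem 3.3 uses the present theorem. ∎

## C. Random Reshuffling (Theorem 3.2 in main paper)

### C.1 The First-Order Obstruction

**Lemma C.1.** Uniformly over lists $y$ of length $n$, with $P=P_y$,
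$$h_{\rm RR}(y)=\bar\Phi(P)-\frac1n\mathcal L(P)+O(n^{-2}),\qquad\mathcal L(P)=\frac12\int\frac{d^2}{ds^2}\bar\Phi(P_{s,z})\Big|_{s=0}P(dz).$$
If $\bar\Phi=\bar Am$ and $P$ is centered, then $\mathcal L(P)=\operatorname{div}A(P)$.

*Proof.* Let $P^{ij}$ be the law of $k$ samples from $P$ that are independent except that samples $i$ and $j$ coincide. Put $\Delta_k=\sum_{i<j}(P^{ij}-P^{\otimes k})$. Differentiating twice and integrating over $z$ gives
$$\mathcal L(P)=\sum_k\langle\Phi_k,\Delta_k\rangle .$$

Assume first that $k^2\le n$. Let $Q_k$ be the law of $k$ draws from $y$ without replacement, so that $\|Q_k-P^{\otimes k}\|=O(k^2/n)$. Now draw $k$ indices with replacement. The probability that $(i,j)$ is the only coincidence is $1/n+O(k^2/n^2)$. Given this event, the law of the values is within $O(k^2/n)$ of $P^{ij}$. All other patterns containing a coincidence have total probability $O(k^4/n^2)$. Therefore
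$$Q_k=P^{\otimes k}-\Delta_k/n+O(k^4/n^2). \tag{11}$$

Under RR, a window of length $k$ inside one epoch has law $Q_k$. A fraction at most $k/n$ of the windows crosses an epoch boundary, and their laws are within $O(k^2/n)$ of $Q_k$. So the average law of a window also satisfies (11). For $k^2>n$, the same bound on the average law holds trivially, because $1+\|\Delta_k\|/n=O(k^4/n^2)$. Integrating $\Phi_k$ and summing with (7) proves the expansion.

For the last claim, $\bar\Phi(P_{s,z})=s\,\bar A(P_{s,z})z$. By (8), half of its second derivative at zero is
$$\sum_j\big(\mathbb E[A(X)\mid X_j=z]-\bar A(P)\big)z .$$
Integrating against $P$ gives (3). ∎

**Proof of (a).** Apply (2) to longer and longer repetitions of a list. By Lemma C.1, the limit is (2) for IID, so Theorem 3.1 gives (4).

Now let $\Phi$ be any filter of the form (4) that violates (5). By continuity, $\operatorname{div}A(P_y)\ne0$ for some centered list $y$. A repetition of $y$ of total length $n$ has drift
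$$-\frac1n\operatorname{div}A(P_y)+O(n^{-2}),$$
which is nonzero for large $n$. So $\Phi$ stalls. In particular, a convergent filter satisfies (5). ∎

### C.2 Exact Correction

**Proof of (b).** Let $A$ have window $k\ge1$, and define
$$\psi(x_0,\dots,x_k)=A(x_1,\dots,x_k)x_0,\qquad\chi(x_0,\dots,x_k)=A(x_1,\dots,x_k)\sum_{j=1}^k(x_j-x_0).$$
Then $\bar\chi=\operatorname{div}A$, and this remains true if $k$ is enlarged. By (5) and Lemma B.1, $\operatorname{div}A=\bar\Gamma m$ for a finite-window preconditioner $\Gamma$. Enlarge $k$ to cover its window, and put
$$\zeta(x_0,\dots,x_k)=\Gamma(x_1,\dots,x_k)x_0 .$$

Fix a list $y$ of length $n>2k$ with mean $m$. For a function $\varphi$ of at most $k+1$ arguments, let $U\varphi$ be its average when the arguments are drawn from $y$ without replacement. We need three identities.

First,
$$U\chi=U\zeta . \tag{12}$$
Indeed, $\chi-\zeta$ is null. The homogeneous polynomial $p\mapsto\langle\chi-\zeta,(\sum_{j=0}^kp_j\delta_{x_j})^{\otimes(k+1)}\rangle$ thus vanishes on the simplex, and hence identically. Its coefficient of $p_0\cdots p_k$ is the sum of $\chi-\zeta$ over all permutations of $(x_0,\dots,x_k)$. That sum is therefore zero, which gives (12).

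Second, given the draws $x_1,\dots,x_k$, the draw $x_0$ has conditional mean $(nm-\sum_{j=1}^kx_j)/(n-k)$. Hence $(n-k)U\psi=n(UA)m-U\chi-kU\psi$, that is,
$$U\psi=(UA)m-\frac1nU\chi . \tag{13}$$

Third, for positive integers $\ell=(\ell_1,\dots,\ell_k)$ with sum at most $2k$, define the spaced filter
$$\varphi^{\ell}(x)=\varphi(x_0,x_{\ell_1},x_{\ell_1+\ell_2},\dots).$$
Its window crosses at most one epoch boundary. Among the $n$ positions in an epoch, exactly $\ell_j$ place that boundary in the $j$-th gap. Let $U^j$ be the average in which the first $j$ arguments and the remaining arguments are two independent samples, each without replacement. The RR drift of $\varphi^\ell$ is then
$$U\varphi+\frac1n\sum_{j=1}^k\ell_j\,(U^j\varphi-U\varphi). \tag{14}$$

This expression is affine in $\ell$, so differences of spacings can cancel or isolate the boundary terms. Set
$$\Phi=2\psi^{(1,\dots,1)}-\psi^{(2,\dots,2)}+\zeta^{(1,1,\dots,1)}-\zeta^{(2,1,\dots,1)} .$$
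Spacing does not affect means, so $\bar\Phi=\bar Am$, and $\Phi$ has the form (4).

By (14), the first two terms together have drift $U\psi$. The last two have drift $(U\zeta-U^1\zeta)/n$, where $U^1\zeta=(U\Gamma)m$. Using (12) and (13), we obtain
$$h_{\rm RR}(y)=\Big(UA-\frac1nU\Gamma\Big)m .$$
Since $A$ is positive and $\Gamma$ is bounded, (2) holds for all large $n$. ∎

### C.3 Approximation

**Proof of (c).** The means of scalar finite-window filters form an algebra $\mathcal A$, because two kernels can be multiplied on disjoint samples. It contains the constants and separates the points of $\mathcal P$. Each $\partial_i$ maps $\mathcal A$ to itself, since
$$\partial_i\bar\varphi=\sum_j\mathbb E\big[\varphi(X)(X_{j,i}-m_i)\big].$$

Let $s(P)=\mathbb E\|X_0\|^2$, which vanishes only at $\delta_0$. The subalgebra $\mathbb R+s^2\mathcal A$ still separates points. By the Stone–Weierstrass theorem, $B$ can be uniformly approximated by $B'=B_0+s^2B_1$, where $B_0$ is constant and $B_1$ has entries in $\mathcal A$. The product rule gives $\sum_i\partial_iB'e_i=s\,w$ for a vector $w$ with entries in $\mathcal A$.

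With $q$ as in Lemma B.1, put
$$B''=B'-q(m)\,w\,m^\top .$$
At a centered $P$ we have $q(m)=1$ and $\sum_i\partial_im_i=s$. Hence $\sum_i\partial_iB''e_i=sw-sw=0$ there. By (10), $B''\to B'$ uniformly as $M\to\infty$.

A close enough approximation $B''$ of $B$ is positive. By Lemma B.2, it is the mean of a positive finite-window preconditioner, and that preconditioner satisfies (5). ∎

## D. Fixed Order (Theorem 3.3 in main paper)

**Lemma D.1.** If $h_{\rm FO}$ vanishes on every centered list, then (6) holds for some matrix $B$ and some filter $V$.

*Proof.* The zero list gives $\Phi(0)=0$. For a finite word $w=(g_1,\dots,g_k)$, put $g_t=0$ for $t>k$ and define its total response
$$R(w)=\sum_{t\ge1}\Phi(g_t,\dots,g_1,0,\dots).$$
The series converges because memory fades exponentially.

Let $w_1,\dots,w_p$ be words whose entries together sum to zero. Follow each by $M$ zeros and concatenate them into one centered list. Over one period of this list, the outputs sum to $\sum_jR(w_j)+O(M\rho^M)$. This sum is zero by hypothesis. Letting $M\to\infty$ gives
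$$\sum_jR(w_j)=0 . \tag{15}$$

For words of length one, (15) shows that $R$ is odd and that $R(a+b)=R(a)+R(b)$ whenever $a,b,a+b\in\mathbb B$. Since $R$ is continuous, $R(z)=Bz$ for a matrix $B$. Applying (15) to $w$ and the one-letter words $-g_1,\dots,-g_k$ gives
$$R(g_1,\dots,g_k)=B(g_1+\dots+g_k). \tag{16}$$

Let $V(x)$ be the output still to come if all future gradients are zero:
$$V(x)=\sum_{j\ge1}\Phi(\underbrace{0,\dots,0}_{j},x_0,x_1,\dots).$$
The $j$-th term is $O(\rho^j)$. It changes by $O(\rho^{j+k})$ when $x$ is altered beyond its first $k$ entries. So $V$ is a filter.

For $x=(g_k,\dots,g_1,0,\dots)$, the definition of $R$ gives
$$R(g_1,\dots,g_k)-R(g_1,\dots,g_{k-1})=\Phi(x)+V(x)-V(\tau x).$$
By (16), the left side is $Bx_0$. This proves (6) for finitely supported histories, and continuity proves it for all histories. ∎

**Proof of Theorem 3.3.** Under each scheme, the law of the two-sided index sequence is invariant under shifts by $n$. So the $V$ terms of (6) cancel in the drift, leaving $h_S(y)=Bm(y)$. By Lemma 2.3, a filter of the form (6) is convergent exactly when $B$ is positive, under any of the three schemes.

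If $\Phi$ is not of the form (6), Lemma D.1 gives a centered list with nonzero FO drift. Its repetitions have the same drift, so $\Phi$ stalls. ∎

## E. Accumulated Noise (Theorem 3.4 in main paper)

Fix a centered $P$, and let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. Define
$$W(x)=\sum_{j\ge1}\mathbb E\,\Phi(Z_j,\dots,Z_1,x_0,x_1,\dots),\qquad D(x)=\Phi(x)+W(x)-W(\tau x).$$
Since $\bar\Phi(P)=0$, the $j$-th term is $O(\rho^j)$. Thus $W$ is bounded and continuous, and $\mathbb EW(X)=0$. Splitting off its first term gives
$$W(x)=\int\big[\Phi(z,x)+W(z,x)\big]P(dz),$$
so $\int D(z,x)P(dz)=0$ for every history $x$.

Along an i.i.d. sequence, the values of $D$ are therefore stationary martingale differences. Their partial sums differ from those of $\Phi$ by a bounded amount. Consequently $\Omega(P)=\mathbb E[D(X)D(X)^\top]$.

By (8) and (9),
$$\mathbb E[D(X)\mid X_0=z]=\sum_{j\ge0}\mathbb E[\Phi(X)\mid X_j=z]=\bar A(P)z .$$
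Writing $Y=D(X)-\bar A(P)X_0$, we get
$$\Omega(P)=\bar A(P)\Sigma\bar A(P)^\top+\mathbb E[YY^\top].$$
This proves the inequality.

Suppose equality holds for every centered $P$, and take $P=P_y$ for a centered list $y$. Then $Y=0$ almost surely. By continuity, $D(x)=\bar A(P)x_0$ for every history with entries in the support of $P$. Sum this identity over one period of the periodic history generated by $y$. The $W$ terms cancel, so
$$h_{\rm FO}(y)=\bar A(P)m(y)=0 .$$
Lemma D.1 now gives (6).

Conversely, assume (6). Then $\bar\Phi=Bm$, so (9) gives $\bar A(P)=B$ at centered $P$. The partial sums of the outputs differ from $B\sum_tZ_t$ by a bounded amount. Hence $\Omega(P)=B\Sigma B^\top$. ∎

## F. Particular Optimizers (Section 4 in main paper)

**Proof of Corollary 4.1.** If (4) holds, then (8) and (9) at $P=\delta_0$ give $R(z)=\bar A(\delta_0)z$. A nonlinear $R$ therefore rules out (4), and Theorem 3.1 gives stalling. Both examples act coordinatewise, so it suffices to take $d=1$.

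For Adam,
$$\frac{R(z)}z=\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^k}{\sqrt{(1-\beta_2)\beta_2^k}\,|z|+\varepsilon},$$
which is strictly decreasing in $|z|$.

For SGDF, let $r_t=g_t-\hat m_t$, where $\hat m_t$ is the moving average of $g_t$ with coefficient $\beta_1$. Let $s_t$ be $(1-\beta_1)/(1+\beta_1)$ times the moving average of $r_t^2$ with coefficient $\beta_2$. The output is
$$\hat m_t+\Big(\frac{s_t}{s_t+r_t^2+\varepsilon}\Big)^\gamma r_t .$$
At lag $k$ after an impulse $z$, we have $r=c_kz$ and $s=d_kz^2$. Here $c_0=\beta_1>0$, $c_k=-(1-\beta_1)\beta_1^k<0$ for $k\ge1$, and the $d_k>0$ decay exponentially. With $a_k=d_k+c_k^2$,
$$\frac{R(z)}z-1=\Big(\frac{z^2}\varepsilon\Big)^\gamma\sum_kc_kd_k^\gamma\Big(1+\frac{a_kz^2}\varepsilon\Big)^{-\gamma}.$$
This tends to zero as $z\to0$, so linearity of $R$ would make it vanish identically. By the binomial series, all moments of the compactly supported signed measure $\sum_kc_kd_k^\gamma\delta_{a_k}$ would then vanish, and the measure would be zero. But its only positive contribution is at $a_0>0$, while $a_k\to0$. It therefore has a negative atom, which is a contradiction. ∎

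**Proof of Corollary 4.2.** The preconditioner is positive, so Theorem 3.1 gives convergence under IID.

In one coordinate, let $P$ put mass $1/3$ at $1$ and mass $2/3$ at $-1/2$. Changing $x_j$ from $-1/2$ to $1$ never increases $A$, and it strictly decreases $A$ when $j=0$. Hence $\operatorname{div}A(P)<0$, and the method stalls under RR. Also $\bar A(P)\ne\bar A(\delta_0)$. By (9), this rules out (6), so the method stalls under FO.

The inclusions follow from Theorems 3.2(a) and 3.3, and the second is strict by the example just given. For the first, apply Theorem 3.2(c) to $B(P)=(1+\mathbb E\|X_0\|^2)I$, and then apply Theorem 3.2(b). A close enough approximation is nonconstant on centered measures. The resulting filter is convergent under RR, and by (9) it is not of the form (6). ∎

**Proof of Corollary 4.3.** Any moving average $\hat a_t=\beta\hat a_{t-1}+(1-\beta)a_t$ satisfies
$$\hat a_t=a_t+\frac\beta{1-\beta}(\hat a_{t-1}-\hat a_t).$$
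Applying this to $\hat m_t$ and $\hat\delta_t$ gives
$$u_t=g_t+b_{t-1}-b_t,\qquad b_t=\frac{\beta_1}{1-\beta_1}\hat m_t-\frac{\beta_3}{1-\beta_3}\hat\delta_t .$$
The buffer $b_t$ is a filter of the gradient history, so (6) holds with $B=I$. Theorems 3.3 and 3.4 apply. ∎
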